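\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cO}{\mathcal O}
\newcommand{\atn}{\hat A}
\newcommand{\bx}{\mathbf x}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bz}{\mathbf z}
\newcommand{\be}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\Gn}{G^n_{\alpha,\sigma_m,\sigma_M}}

\title{Universal compression of Gaussian sources:\\
a short proof of the attenuation formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The attenuation of a collection of densities is the smallest factor by
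which some single density can be scaled up to dominate them all. Orlitsky
and Santhanam found its exact value for $n$ i.i.d.\ Gaussian samples whose
mean and variance lie in given intervals, by integrating the maximized
likelihood over nine regions of $\R^n$. We give a short proof of their
formula, for all $n$ and all parameter ranges, and of its asymptotic form.
We write the maximum over the variance as the likelihood at the smallest
variance plus its total rise from there. Every integral then becomes an
expectation under an ordinary Gaussian, and the maximum likelihood variance
is never computed. We also correct a side claim: a weight $I_n$ in the
formula tends to $1/2$, not to $1$.
\end{abstract}

A universal code has to serve every source in a collection $\cP$ at once.
In Shtarkov's worst case formulation~\cite{Sht}, applied to densities, the
price of doing so is the \emph{attenuation}
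\[
\atn(\cP)=\inf_q\,\sup_{\bx}\,\sup_{p\in\cP}\frac{p(\bx)}{q(\bx)},
\]
where $q$ ranges over all probability densities. Let
$\hat p=\sup_{p\in\cP}p$. If $\hat p$ is integrable, as it will be here,
then
\begin{equation}\label{eq:sht}
\atn(\cP)=\int\hat p(\bx)\,d\bx .
\end{equation}
Indeed, $\hat p\le Aq$ forces $\int\hat p\le A$, and $q=\hat p/\int\hat p$
attains this bound.

Fix $\alpha\ge0$ and $0<\sigma_m\le\sigma_M<\infty$. Let $\Gn$ consist of
the densities of $n$ i.i.d.\ Gaussians with mean
$\mu\in[-\alpha/2,\alpha/2]$ and standard deviation
$\sigma\in[\sigma_m,\sigma_M]$. The main result of Orlitsky and
Santhanam~\cite{OS} is the value of $\atn(\Gn)$, in the asymptotic and exact
forms restated below as Theorems~\ref{thm:app} and~\ref{thm:exact}. Their
proof finds the constrained maximum likelihood estimates and divides $\R^n$
into nine regions, according to whether each estimate is at its lower limit,
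at its upper limit or in between. The regions are integrated with the help
of an $n\times n$ Jacobian, Sylvester's determinant identity, a Cholesky
factorization and polar coordinates.

We know of no other proof of the full formula, but two lines of work give
parts of it. One integrates the density of the maximum likelihood
estimator~\cite{BRY,Ris,HY}, a method justified for continuous data
in~\cite{SFY}. There the data are restricted so that the unconstrained
estimate lies in the allowed range, which yields only the first of the four
terms of Theorem~\ref{thm:exact}. The other allows all data but fixes the
variance, and goes back at least to Stine and Foster~\cite{SF}.
Mourtada~\cite{Mou} solves this problem for any convex body of mean vectors,
using Steiner's formula in the manner of Hadwiger~\cite{Had}.

Our proof has one step for each parameter. The step for the mean,
Lemma~\ref{lm:mean}, is known: it is Steiner's formula for a segment, and a
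one-dimensional version for unimodal densities is~\cite[Lemma~1]{Paa}. The
step for the variance, Lemma~\ref{lm:var}, uses the fact that the maximum of
a unimodal function is its initial value plus its total rise. Similar
accounting is familiar from upcrossing bounds for random
processes~\cite{Dav}, but we have not seen it applied to this problem. It
handles the two ends and the interior of the variance range in a single
expression. Together the two steps give
\begin{equation}\label{eq:main}
\atn(\Gn)=1+D_n\ln\frac{\sigma_M}{\sigma_m}
+\alpha\sqrt{\frac n{2\pi}}
\left[\frac1{\sigma_m}
+D_{n-1}\left(\frac1{\sigma_m}-\frac1{\sigma_M}\right)\right],
\qquad D_k=\E(\chi_k^2-n)_+ .
\end{equation}
One antiderivative then evaluates $D_k$ and produces the formula
of~\cite{OS}.

As for notation, $a_+=\max(a,0)$, vectors are in bold,
$\one=(1,\dots,1)\in\R^n$, and $\chi_k^2$ is the squared norm of a standard
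Gaussian vector in $\R^k$. We regard $\R^0$ as one point of measure $1$ and
set $\chi_0^2=0$, so that $n=1$ is covered throughout. Constants in
$\cO(\cdot)$ may depend on $\alpha$, $\sigma_m$ and $\sigma_M$. With
\[
f_\sigma(s)=(\sqrt{2\pi}\,\sigma)^{-n}e^{-s/(2\sigma^2)},\qquad s\ge0,
\]
the likelihood of $\bx\in\R^n$ is $f_\sigma(\|\bx-\mu\one\|^2)$.

\section{Gaussians with unknown mean and known variance}

\begin{example}[Length 1]
For one sample and a fixed $\sigma$, the graph of $\hat p$ is a bell curve
cut at its peak, with a flat piece of width $\alpha$ inserted. The area
under it is $1+\alpha/(\sqrt{2\pi}\,\sigma)$.
\end{example}

The same picture holds in every dimension and for every decreasing profile.

\begin{lemma}\label{lm:mean}
If $h:[0,\infty)\to[0,\infty)$ is nonincreasing, then
\[
\int_{\R^n}\max_{|\mu|\le\alpha/2}h(\|\bx-\mu\one\|^2)\,d\bx
=\int_{\R^n}h(\|\bu\|^2)\,d\bu
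+\alpha\sqrt n\int_{\R^{n-1}}h(\|\bu\|^2)\,d\bu .
\]
\end{lemma}

\begin{proof}
Take orthonormal coordinates $(y,\bu)\in\R\times\R^{n-1}$ with the $y$-axis
along $\one$. The points $\mu\one$ fill the segment
$|y|\le\ell=\alpha\sqrt n/2$ of that axis, so the integrand on the left is
$h\big((|y|-\ell)_+^2+\|\bu\|^2\big)$. The two half-spaces $|y|>\ell$,
translated until they meet, give the first term. The slab $|y|\le\ell$ gives
the second.
\end{proof}

\begin{theorem}[\cite{OS}]\label{thm:mean}
For $n\ge1$ and $\sigma>0$,
\[
\atn(G^n_{\alpha,\sigma,\sigma})=1+\frac\alpha\sigma\sqrt{\frac n{2\pi}}.
\]
\end{theorem}

\begin{proof}
For $h=f_\sigma$, the two integrals on the right in Lemma~\ref{lm:mean} are
$1$ and $1/(\sqrt{2\pi}\,\sigma)$.
\end{proof}

\section{Gaussians with both mean and variance unknown}

From now on let
\[
h(s)=\max_{\sigma_m\le\sigma\le\sigma_M}f_\sigma(s).
\]
This function is nonincreasing because each $f_\sigma$ is, and the maximized
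likelihood of $\Gn$ is
$\hat p(\bx)=\max_{|\mu|\le\alpha/2}h(\|\bx-\mu\one\|^2)$. By
Lemma~\ref{lm:mean}, it remains to integrate $h(\|\bu\|^2)$ over $\R^n$ and
$\R^{n-1}$. One computation does both.

\begin{lemma}\label{lm:var}
For $0\le k\le n$, with $D_k=\E(\chi_k^2-n)_+$,
\[
\int_{\R^k}h(\|\bu\|^2)\,d\bu
=(\sqrt{2\pi}\,\sigma_m)^{k-n}
+D_k\int_{\sigma_m}^{\sigma_M}(\sqrt{2\pi}\,\sigma)^{k-n}\,
\frac{d\sigma}\sigma .
\]
\end{lemma}

\begin{proof}
We have $\partial_\sigma f_\sigma(s)=(s/\sigma^2-n)f_\sigma(s)/\sigma$, and
$s/\sigma^2-n$ is nonincreasing in $\sigma$. So as $\sigma$ runs from
$\sigma_m$ to $\sigma_M$, the value $f_\sigma(s)$ first rises and then
falls, where either phase may be empty. Its maximum is its initial value
plus its total rise:
\begin{equation}\label{eq:rise}
h(s)=f_{\sigma_m}(s)+\int_{\sigma_m}^{\sigma_M}
\left(\frac s{\sigma^2}-n\right)_+f_\sigma(s)\,\frac{d\sigma}\sigma .
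\end{equation}
On $\R^k$, the function $f_\sigma(\|\bu\|^2)$ is
$(\sqrt{2\pi}\,\sigma)^{k-n}$ times the density of $k$ independent
$N(0,\sigma^2)$ variables, and under that density $\|\bu\|^2/\sigma^2$ is
distributed as $\chi_k^2$. Put $s=\|\bu\|^2$ in~\eqref{eq:rise} and
integrate over $\R^k$. The integrand is nonnegative, so the two integrals
may be exchanged, and this gives the claim.
\end{proof}

Substituting the cases $k=n$ and $k=n-1$ into Lemma~\ref{lm:mean}, and
using~\eqref{eq:sht}, proves~\eqref{eq:main}.

What is left is to express $D_n$ and $D_{n-1}$ through the constants used
in~\cite{OS}. For $0\le k\le n$ let
\[
c_k=\frac{k\,(n/2)^{k/2}e^{-n/2}}{\Gamma(k/2+1)} .
\]
Let $I_1=1$, and for $n\ge2$ let
\[
I_n=\frac{\sqrt n}{(\sqrt{2\pi})^{n-1}}
\int_{\{\bz\in\R^{n-1}:\,Q(\bz)\le n\}}e^{-Q(\bz)/2}\,d\bz,
\qquad
Q(\bz)=\sum_{i=1}^{n-1}z_i^2+\Big(\sum_{i=1}^{n-1}z_i\Big)^2 .
\]
The evaluation of $D_k$ below is a classical mean deviation identity of
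de~Moivre's type; see~\cite{DZ}.

\begin{lemma}\label{lm:const}
For $n\ge1$,
\[
I_n=\Pr(\chi_{n-1}^2\le n),\qquad D_n=c_n,\qquad D_{n-1}=c_{n-1}-(1-I_n).
\]
\end{lemma}

\begin{proof}
The first claim is trivial for $n=1$. For $n\ge2$ write $\bz=a\be+\bv$,
where $\be$ is the unit vector along $(1,\dots,1)\in\R^{n-1}$ and
$\bv\perp\be$. Then $Q(\bz)=na^2+\|\bv\|^2$. Using $\sqrt n\,a$ as a
variable in place of $a$ turns $I_n$ into the standard Gaussian measure of
the ball of radius $\sqrt n$, as claimed.

For $k\ge1$ the $\chi_k^2$ density
$g_k(t)=t^{k/2-1}e^{-t/2}/\big(2^{k/2}\Gamma(k/2)\big)$ satisfies
$(t-k)g_k(t)=-\big(2tg_k(t)\big)'$ and $2ng_k(n)=c_k$. Hence
\[
D_k=\int_n^\infty\big[(t-k)-(n-k)\big]g_k(t)\,dt
=c_k-(n-k)\Pr(\chi_k^2>n).
\]
The two ends of this equation also agree for $k=0$, where both vanish. Take
$k=n$ and $k=n-1$.
\end{proof}

We can now state the main result of~\cite{OS}, first for large $n$ and then
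exactly.

\begin{theorem}\label{thm:app}
For $n\ge2$,
\[
\atn(\Gn)=
\frac{\alpha\sqrt{n(n-1)}}{\pi\sqrt2}
\left(\frac1{\sigma_m}-\frac1{\sigma_M}\right)
+\alpha\sqrt{\frac n{2\pi}}
\left(\frac{I_n}{\sigma_m}+\frac{1-I_n}{\sigma_M}\right)
+\sqrt{\frac n\pi}\ln\frac{\sigma_M}{\sigma_m}+\cO(1).
\]
Moreover, $I_n\to1/2$ as $n\to\infty$.
\end{theorem}

\begin{proof}
For every $n\ge1$, Lemma~\ref{lm:const} turns~\eqref{eq:main} into
\begin{equation}\label{eq:exact}
\atn(\Gn)=\alpha\sqrt{\frac n{2\pi}}
\left[c_{n-1}\left(\frac1{\sigma_m}-\frac1{\sigma_M}\right)
+\frac{I_n}{\sigma_m}+\frac{1-I_n}{\sigma_M}\right]
+c_n\ln\frac{\sigma_M}{\sigma_m}+1 .
\end{equation}
Stirling's formula says that
$\Gamma(k/2+1)=\sqrt{\pi k}\,\big(k/(2e)\big)^{k/2}\big(1+\cO(1/k)\big)$.
For $n\ge2$ and $k\in\{n-1,n\}$ it gives
\begin{equation}\label{eq:stir}
c_k=\sqrt{\frac k\pi}\,\Big(\frac nk\Big)^{k/2}e^{(k-n)/2}
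\big(1+\cO(1/n)\big)
=\sqrt{\frac k\pi}+\cO(n^{-1/2}).
\end{equation}
Inserting this in~\eqref{eq:exact} proves the expansion. Finally,
$\chi_{n-1}^2$ is a sum of $n-1$ i.i.d.\ variables of mean $1$ and variance
$2$, so by the central limit theorem
\[
I_n=\Pr\left(\frac{\chi_{n-1}^2-(n-1)}{\sqrt{2(n-1)}}
\le\frac1{\sqrt{2(n-1)}}\right)\longrightarrow\frac12 .\qedhere
\]
\end{proof}

\begin{remark}
The limit of $I_n$ is stated in~\cite{OS}, without proof, to be $1$. The
last display shows that this is incorrect. Neither the expansion nor the
exact formula depends on that claim.
\end{remark}

\begin{theorem}\label{thm:exact}
For $n\ge1$,
\begin{align*}
\atn(\Gn)={}&
\frac{\alpha\,n^{n/2}(n-1)e^{-n/2}}
{2^{n/2}\sqrt\pi\,\Gamma\left(\frac n2+\frac12\right)}
\left(\frac1{\sigma_m}-\frac1{\sigma_M}\right)
+\alpha\sqrt{\frac n{2\pi}}
\left(\frac{I_n}{\sigma_m}+\frac{1-I_n}{\sigma_M}\right)\\
&+\frac{n^{n/2+1}e^{-n/2}}{2^{n/2}\,\Gamma\left(\frac n2+1\right)}
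\ln\frac{\sigma_M}{\sigma_m}+1 .
\end{align*}
\end{theorem}

\begin{proof}
This is~\eqref{eq:exact} with $c_{n-1}$ and $c_n$ written out.
\end{proof}

\section{Special cases}

\paragraph{Known mean, unknown variance.}
Translation does not change the attenuation, so a known mean may be taken
to be $0$.

\begin{corollary}
For $n\ge1$,
\[
\atn(G^n_{0,\sigma_m,\sigma_M})
=1+c_n\ln\frac{\sigma_M}{\sigma_m}
=1+\sqrt{\frac n\pi}\ln\frac{\sigma_M}{\sigma_m}+\cO(n^{-1/2}).
\]
\end{corollary}

\begin{proof}
Put $\alpha=0$ in~\eqref{eq:exact} and use~\eqref{eq:stir}.
\end{proof}

The exact value agrees with~\cite{OS}. The approximation printed there omits
the additive $1$, which is needed at this precision.

\paragraph{Known variance, unknown mean.}
When $\sigma_m=\sigma_M$ there is no rise in~\eqref{eq:rise}. The terms
of~\eqref{eq:main} containing $D_n$ and $D_{n-1}$ vanish, leaving
Theorem~\ref{thm:mean}. In general these two terms are exactly the extra
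attenuation caused by letting $\sigma$ exceed $\sigma_m$.

\paragraph{A single sample.}
For $n=1$ we have $D_0=0$ and $D_1=\sqrt{2/(\pi e)}$, so~\eqref{eq:main}
reads
\[
\atn(G^1_{\alpha,\sigma_m,\sigma_M})
=1+\frac\alpha{\sqrt{2\pi}\,\sigma_m}
+\sqrt{\frac2{\pi e}}\ln\frac{\sigma_M}{\sigma_m}.
\]
This matches the value that~\cite{OS} obtains by a separate calculation.

\end{document}
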